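# A Mixed Conjugate Gradient Method with Powell Restarts and Accurate Line Searches Has the Sharp Rate N^(−6/5) on Convex Functions with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixed conjugate gradient method of Yang and Cao, with its restart threshold lowered from 1 to any $\nu\in(0,1)$, as in Powell's test. The objective is convex and has a Lipschitz gradient and a bounded level set. For every Wolfe line search, we bound the error in terms of the restarts and damping that have occurred. Suppose also that the Hessian is Lipschitz and that the line search is nearly exact, with a Wolfe safeguard whose Armijo constant lies in $(3/8,1/2)$. Then the error after $N$ iterations is $O(N^{-6/5})$, uniformly in the dimension, whereas steepest descent has order $1/N$. Examples show that the exponent $6/5$ is sharp. A modified restart test gives $O(N^{-4/3})$ when the Armijo constant lies in $(2/5,1/2)$.

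## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n,\tag{1.1}$$

where $f$ is smooth and convex. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. A conjugate gradient method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1.2}$$

The formulas of Fletcher and Reeves [2] (FR) and of Dai and Yuan [3] (DY) are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.\tag{1.3}$$

The step length is usually required to satisfy the Wolfe conditions, with $0<\delta<\sigma<1$:

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{1.4}$$

$$\nabla f(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k.\tag{1.5}$$

Powell [4] proposed restarting when consecutive gradients are far from orthogonal. Yang and Cao [1] combined such a test with a damped DY formula:

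$$\beta_k=\begin{cases}\dfrac{\|g_k\|^2}{\mu|g_k^Td_{k-1}|+d_{k-1}^Ty_{k-1}},&\text{if }|g_k^Tg_{k-1}|\le\nu\|g_k\|^2,\\[2mm]0,&\text{otherwise.}\end{cases}\tag{1.6}$$

They take $\mu\ge1$ and $\nu=1$, while Powell's threshold is $\nu=0.2$. Like Al-Baali [5], Gilbert and Nocedal [6], and Dai and Yuan [3], they prove $\liminf\|g_k\|=0$.

Steepest descent has this property too. The reason for using (1.2) is that it should be faster, and we ask whether this can be proved globally. On smooth convex functions, steepest descent has worst-case error of order $1/N$, and the optimal first-order rate is $1/N^2$ [7].

Cohen [8] proved $n$-step quadratic convergence for periodically restarted methods. That result is local and depends on the dimension.

Nemirovsky and Yudin [9] showed that classical conjugate gradient methods can be as slow as steepest descent. The computer-assisted analysis of Das Gupta et al. [10] reaches similar conclusions for smooth strongly convex functions.

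Karimi and Vavasis obtained accelerated rates by adding subspace minimizations [11] or steps of Nesterov's method [12]. Both methods leave the recursion (1.2).

Carmon et al. [13] and Marumo and Takeda [14] used a Lipschitz Hessian to speed up momentum methods on nonconvex problems. Their methods do not use the formulas (1.3).

We keep (1.2) and (1.6), with $\nu<1$, and assume a Lipschitz gradient and a bounded level set. We first show that passing Powell's test certifies accelerated progress. We then show that the test cannot fail often if the Hessian is Lipschitz and the line search is accurate. For $\mu>0$ and $3/8<\delta<1/2$, the worst-case error for large $N$ has exact order

$$L^{4/5}M^{1/5}R^{11/5}N^{-6/5}.\tag{1.7}$$

Here $L$ and $M$ are the Lipschitz constants of the gradient and Hessian, and $R$ is the radius of the level set. The algorithm uses none of these numbers. To our knowledge, no global rate better than $1/N$ was known for a Powell-restarted method on this class.

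Several ideas come from earlier work. Our normalization of $d_k$ is that of [3], and reading $d_k$ as an aggregate of gradients goes back to Wolfe [15]. The derivation of acceleration from orthogonality and sufficient decrease is due to Nemirovsky and Yudin [9]; see also [11]. Lemma 2.8 is analogous to Paige's analysis of local orthogonality in the Lanczos process [16]. Our examples perturb the two-cycles of restarted linear conjugate gradients studied by Forsythe [17].

Section 2 proves the upper bounds. Section 3 introduces a restart test with a better rate. Section 4 constructs the worst-case examples and compares the methods.

## 2. The Algorithm and Convergence Analysis

**Algorithm 2.1.**

*Step 1.* Choose $x_1$, $\mu\ge0$, $0<\nu<1$ and $0<\delta<\sigma<1$. Set $d_1=-g_1$ and $k=1$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* Choose $\alpha_k>0$ satisfying (1.4) and (1.5), and set $x_{k+1}=x_k+\alpha_kd_k$.

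*Step 4.* Form $d_{k+1}$ from (1.2) and (1.6), increase $k$ by one, and return to Step 2.

We call $k$ a *restart* if $k=1$ or $\beta_k=0$. The *scheduled variant* also sets $\beta_k=0$ whenever $k$ is a power of two. We use two assumptions.

**H 2.1.** The function $f$ is convex and its gradient is $L$-Lipschitz. It has a minimizer $x^*$, and $\|x-x^*\|\le R$ whenever $f(x)\le f(x_1)$.

**H 2.2.** The Hessian of $f$ exists and is $M$-Lipschitz. We put $\omega=MR/L$.

Assumption H 2.1 holds throughout Sections 2 and 3. Put $\Delta_k=f(x_k)-f(x^*)$. We consider only indices with $\Delta_k>0$. Then

$$\Delta_1\le LR^2/2,\qquad \Delta_k\le g_k^T(x_k-x^*)\le R\|g_k\|.\tag{2.1}$$

Let $\gamma=1$ if $\mu>0$ and $\gamma=1+\sigma$ if $\mu=0$. Fix $b$ with

$$0<b<\min\Big\{2,\frac{2\delta}{\gamma-\delta}\Big\},\tag{2.2}$$

and put $c=2/b$, so that $c>\max\{1,\gamma/\delta-1\}$. The letter $C$ denotes positive constants depending only on $\mu,\nu,\delta,\sigma,b$.

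With $p_0=0$, define

$$V_k=-g_k^Td_k,\qquad p_k=-d_k/V_k,\qquad \tau_k=\alpha_kV_k,\qquad r_k=g_k^Tp_{k-1}.$$

Thus $g_k^Tp_k=1$, $s_k=-\tau_kp_k$, and $r_k$ is the relative error of the preceding line search. Also define

$$\rho_k=\begin{cases}0,&k\text{ a restart},\\(1+\mu|r_k|)^{-1},&\text{otherwise},\end{cases}\qquad L_k=\max_{i\le k}\frac{\|y_i\|^2}{s_i^Ty_i}.$$

The standard inequality $\|y_i\|^2\le Ls_i^Ty_i$ for convex functions with $L$-Lipschitz gradient [7, Theorem 2.1.5] gives $L_k\le L$.

**Lemma 2.2.** *For every $k$ we have $V_k>0$ and*

$$p_k=\rho_kp_{k-1}+\frac{g_k}{V_k},\qquad V_k=\frac{\|g_k\|^2}{1-\rho_kr_k},\qquad \|p_k\|^2=\rho_k^2\|p_{k-1}\|^2+\frac{1+\rho_kr_k}{V_k},\tag{2.3}$$

$$\Delta_k-\Delta_{k+1}\ge\delta\tau_k,\qquad s_k^Ty_k=(1-r_{k+1})\tau_k,\qquad \tau_k\ge\frac{1-\sigma}{L\|p_k\|^2}.\tag{2.4}$$

*If $k$ is not a restart, then*

$$\|g_k\|^2+\|g_{k-1}\|^2\le CL_{k-1}s_{k-1}^Ty_{k-1}.\tag{2.5}$$

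*Consequently $\rho_kV_k\le CL\tau_{k-1}$ for all $k\ge2$.*

*Proof.* At a restart, $V_k=\|g_k\|^2$ and (2.3) is immediate. Otherwise assume inductively that $V_{k-1}>0$. Condition (1.5) says that $r_k\le\sigma$, and (1.6) gives

$$\beta_kV_{k-1}=\frac{\|g_k\|^2}{1-r_k+\mu|r_k|},\qquad V_k=\|g_k\|^2+\beta_kV_{k-1}r_k=\frac{(1+\mu|r_k|)\|g_k\|^2}{1-r_k+\mu|r_k|}>0.$$

Hence $\beta_kV_{k-1}/V_k=\rho_k$. The first two identities in (2.3) follow, and squaring the first gives the third. For (2.4), use (1.4), the definitions, and $s_k^Ty_k\le L\tau_k^2\|p_k\|^2$.

If $k$ is not a restart, then $g_k^Ty_{k-1}\ge(1-\nu)\|g_k\|^2$, so $\|y_{k-1}\|\ge(1-\nu)\|g_k\|$. Therefore

$$\|g_k\|^2+\|g_{k-1}\|^2=\|y_{k-1}\|^2+2g_k^Tg_{k-1}\le C\|y_{k-1}\|^2,$$

which proves (2.5). The last assertion follows from (2.3)–(2.5) and $\rho_k(1-r_k)\le1-\rho_kr_k$. □

The vector $p_k$ is a nonnegative combination of gradients. Its total weight is

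$$w_k=\rho_kw_{k-1}+1/V_k,\qquad w_0=0.$$

Convexity limits the growth of this weight.

**Lemma 2.3.** *Let $j\le k$, let $j^\circ$ be the last restart not exceeding $j$, and put $\pi_k=\rho_{j+1}\cdots\rho_k$, with $\pi_j=1$. Then*

$$\frac12\|p_k\|^2\le w_k\le\frac{CR^2}{\Delta_k^{c+1}}\big(\Delta_j^{c-1}+\pi_k\Delta_{j^\circ}^{c-1}\big).\tag{2.6}$$

*Proof.* Put $t_k=\|p_k\|^2$. Induction in (2.3) gives $t_k\le(1+\sigma)w_k\le2w_k$. We claim that also

$$t_k\le\gamma w_k+CR^2/\Delta_k^2.\tag{2.7}$$

Only the case $\mu>0$ needs proof. If $\rho_kr_k>0$, then $\rho_kr_k=(1-\rho_k)/\mu$ and $1/V_k\le R^2/\Delta_k^2$. So, whatever the sign of $\rho_kr_k$,

$$t_k-w_k\le\rho_k(t_{k-1}-w_{k-1})+(1-\rho_k)\frac{R^2}{\mu\Delta_k^2}.$$

Since $\Delta_k$ decreases, induction gives $t_k-w_k\le R^2/(\mu\Delta_k^2)$.

Now set $v_k=w_k\Delta_k-p_k^T(x_k-x^*)$ and $v_k^+=\max\{v_k,0\}$. We have $v_1\le0$. For $k\ge2$, relations (2.1), (2.3) and (2.4) give

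$$\begin{aligned}v_k&\le\rho_k\big[w_{k-1}\Delta_k-p_{k-1}^T(x_{k-1}-x^*)+\tau_{k-1}t_{k-1}\big]\\&\le\rho_k\big[v_{k-1}+(\Delta_{k-1}-\Delta_k)(t_{k-1}/\delta-w_{k-1})\big].\end{aligned}\tag{2.8}$$

Let $\eta=1-(\gamma/\delta-1)/c\in(0,1)$. From $w_k\Delta_k\le v_k+R\sqrt{2w_k}$ and the arithmetic–geometric mean inequality,

$$(1-\eta)w_k\le\frac{v_k^+}{\Delta_k}+\frac{R^2}{2\eta\Delta_k^2}.\tag{2.9}$$

Together with (2.7), this yields $t_k/\delta-w_k\le cv_k^+/\Delta_k+CR^2/\Delta_k^2$.

Insert this bound, at index $k-1$, into (2.8), and put $Z_k=v_k^+\Delta_k^c$. We have $(1+cx)(1-x)^c\le1$ on $[0,1]$, and $\Delta_k^c/\Delta_{k-1}^2\le t^{c-2}$ for $\Delta_k\le t\le\Delta_{k-1}$. Hence

$$Z_k\le\rho_k\Big[Z_{k-1}+CR^2\int_{\Delta_k}^{\Delta_{k-1}}t^{c-2}\,dt\Big].$$

Since $Z_{j^\circ}=0$ and $c>1$, we obtain $Z_j\le CR^2\Delta_{j^\circ}^{c-1}$ and $Z_k\le\pi_kZ_j+CR^2\Delta_j^{c-1}$. Now (2.9) gives (2.6). □

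A *stage* at level $\varepsilon>0$ is an interval of indices $[j,l]$ with $\varepsilon\le\Delta_l\le\Delta_j\le8\varepsilon$. In the scheduled variant we also require $l\le2j$. For a stage, put

$$Q=LR^2/\varepsilon\ge2,\qquad S=(\Delta_{j^\circ}/\varepsilon)^{c-1}\ge1.$$

By (2.4),

$$\sum_{j\le k<l}\tau_k\le8\varepsilon/\delta.\tag{2.10}$$

**Lemma 2.4.** *Every stage contains an index $j'$ such that $\|p_k\|\le CR/\varepsilon$ for $j'\le k<l$, $l-j'\le CQ$, and*

$$l-j\le C\sqrt{Q(S+W')},\qquad\text{where } W'=\sum_{j'<k\le l}(1-\rho_k).\tag{2.11}$$

*Proof.* Lemma 2.3 gives $w_k\le C(R/\varepsilon)^2(1+S\pi_k)$ on the stage. Let $j'$ be the first index of the stage with $S\pi_{j'}\le1$, or $j'=l$ if there is none. The bound on $\|p_k\|$ follows. Then (2.4) and (2.10) give $W'\le l-j'\le CQ$.

For $j<k\le j'$ we have $S\pi_{k-1}>1$ and $(1-\rho_k)\pi_{k-1}=\pi_{k-1}-\pi_k$. Therefore

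$$\sum_{j<k\le l}\frac1{V_k}=w_l-w_j+\sum_{j<k\le l}(1-\rho_k)w_{k-1}\le C(R/\varepsilon)^2(S+W').$$

Lemma 2.2 and (2.10) give $\sum_{j<k\le l}\rho_kV_k\le CL\varepsilon$. By the Cauchy–Schwarz inequality,

$$\sum_{j<k\le l}\rho_k\le\sum_{j<k\le l}\sqrt{\rho_k}\le C\sqrt{Q(S+W')}.$$

Finally, $1-\rho\le-\ln\rho$ and the choice of $j'$ give

$$\sum_{j<k\le l}(1-\rho_k)\le1+\ln S+W'\le C\sqrt{Q(S+W')}.$$

Adding the last two inequalities proves (2.11). □

**Lemma 2.5.** *Let $B\ge0$ and $1\le\theta\le2$. Suppose that every stage in $[1,N]$ satisfies $l-j\le C(\sqrt{QS}+BQ^{1/\theta})$. Then*

$$\Delta_N\le CLR^2\big[(B/N)^\theta+N^{-b}\big].$$

*In the scheduled variant, $N^{-b}$ can be replaced by $N^{-2}$.*

*Proof.* First suppose that there are no scheduled restarts. Partition $[1,N]$ into stages at levels $8^i\Delta_N$, $i\ge0$. By (2.1), $S\le Q^{c-1}$, so each nonempty stage has at most $C(Q^{1/b}+BQ^{1/\theta})$ indices. With $Q_0=LR^2/\Delta_N$, summation of two geometric series gives $N\le C(Q_0^{1/b}+BQ_0^{1/\theta})$. This implies the assertion.

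In the scheduled variant, let $K$ be a power of two with $2K\le N$. Either $\Delta_{2K}\le\Delta_K/8$, or $[K,2K]$ is a stage at level $\Delta_{2K}$ with $S\le8^{c-1}$. In the second case,

$$\Delta_{2K}\le CLR^2\big[(B/(2K))^\theta+(2K)^{-2}\big].$$

The right side decreases by a factor of at most 4 when $K$ doubles. Induction proves the bound at powers of two, and monotonicity extends it to $N$. □

**Theorem 2.6.** *Suppose that H 2.1 holds, and let $W_N=\sum_{k\le N}(1-\rho_k)$. With arbitrary Wolfe steps, Algorithm 2.1 satisfies*

$$\Delta_N\le CLR^2\Big(\frac{W_N}{N^2}+\frac1{N^b}\Big)\tag{2.12}$$

*for each $b$ in (2.2). The scheduled variant satisfies $\Delta_N\le CLR^2W_N/N^2$.*

*Proof.* Use $W'\le W_N$ in Lemma 2.4, and apply Lemma 2.5 with $B=\sqrt{W_N}\ge1$ and $\theta=2$. □

If $\mu=0$ or the line searches are exact, $W_N$ is the number of restarts. In that case, the bound for the scheduled variant is smaller than the steepest descent bound by a factor proportional to the mean time between restarts.

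To bound $W'$ in advance, we specify the line search.

**Rule A.** Let $\delta<1/2$ and $\xi_k=\min\{\sigma,\frac12-\delta,k^{-3}\}$. Find a trial step $\hat\alpha>0$ with

$$|\nabla f(x_k+\hat\alpha d_k)^Td_k|\le\xi_k|g_k^Td_k|.$$

Accept it if it satisfies (1.4). Otherwise take any Wolfe step, and call it a *fallback step*.

A trial step can be found by bisection. The exact minimizer along the line is always an admissible trial step.

**Lemma 2.7.** *Under H 2.2, every fallback step satisfies $M\|p_k\|^3\tau_k^2\ge1/C$.*

*Proof.* Let $\varphi(t)=f(x_k-tp_k)$. Then $\varphi'(0)=-1$, and $\varphi''$ is $K$-Lipschitz with $K=M\|p_k\|^3$. Put $\hat\tau=\hat\alpha V_k$. The failure of (1.4) and the error bound for the trapezoidal rule give

$$-\delta\hat\tau<\varphi(\hat\tau)-\varphi(0)\le-\tfrac12(1-\xi_k)\hat\tau+\tfrac1{12}K\hat\tau^3.$$

Thus $K\hat\tau^2>3(1-2\delta)$.

Let $T=3\tau_k/(1-\sigma)$. By (1.5), $\varphi''\ge3/T$ somewhere in $[0,\tau_k]$. If $KT^2\le1$, then $\varphi''\ge2/T$ on $[0,T]$, so $\varphi'(T)\ge1$ and $T>\hat\tau$. In either case $KT^2\ge\min\{1,3(1-2\delta)\}$. □

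**Lemma 2.8.** *Suppose that H 2.2 holds and Rule A is used. There is an index $i_0\le C$ with the following property. Let $i<i'$ be consecutive restarts with $i\ge i_0$. Suppose that, for $i\le k<i'$, step $k$ is not a fallback step and $\|p_k\|\le P$. With $D=\sum_{i\le k<i'}\tau_k$, we have*

$$|g_{i'}^Tg_{i'-1}|\le CL_{i'-1}\tau_{i'-1}\big(MP^3D^2+i^{-2}\big).\tag{2.13}$$

*Proof.* Put $I_k=g_{k+1}^Tg_k/\tau_k$ and $H_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$. Then $y_k=-\tau_kH_kp_k$. For $i<k<i'$, expand $g_{k+1}^Tp_k$ and $g_{k-1}^Tp_k$ by (2.3) to obtain

$$\frac{g_{k+1}^Tg_k}{V_k}=r_{k+1}-\rho_kr_k+\rho_k\tau_kp_{k-1}^TH_kp_k,$$

$$\frac{g_k^Tg_{k-1}}{V_k}=1-\rho_k+\tau_{k-1}p_{k-1}^TH_{k-1}p_k.$$

Consequently,

$$I_k=\rho_kI_{k-1}+V_k\Big[\rho_kp_{k-1}^T(H_k-H_{k-1})p_k+\frac{r_{k+1}-\rho_kr_k}{\tau_k}-\frac{\rho_k(1-\rho_k)}{\tau_{k-1}}\Big].\tag{2.14}$$

The initial value is $I_i=V_ir_{i+1}/\tau_i$.

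Write $\hat L=L_{i'-1}$. For $i\le k<i'$ we have $|r_{k+1}|\le k^{-3}$ and $V_k\le\|g_k\|^2/(1-\sigma)$. So (2.5) gives

$$V_k\le C\hat L\tau_{k-1}\quad(i<k<i'),\qquad V_k\le C\hat L\tau_k\quad(i\le k<i'-1).$$

For $k=i'-1$, the inequality $\|g_k\|^2\le\|y_k\|^2+2|g_{k+1}^Tg_k|$ gives $V_k\le C(\hat L+|I_k|)\tau_k$. For $i<k<i'$ we also have

$$1-\rho_k\le\mu|r_k|,\qquad\|H_k-H_{k-1}\|\le MP(\tau_k+\tau_{k-1})/2.$$

Summing (2.14) now yields

$$|I_{i'-1}|\le C\hat LMP^3D^2+C(\hat L+|I_{i'-1}|)\,i^{-2}.$$

Choose $i_0$ with $Ci_0^{-2}\le1/2$, and absorb the term containing $|I_{i'-1}|$ into the left side. □

**Theorem 2.9.** *Suppose that H 2.1 and H 2.2 hold. Algorithm 2.1 with Rule A satisfies*

$$\Delta_N\le CLR^2\big(\omega^{1/5}N^{-6/5}+N^{-b}\big)\tag{2.15}$$

*for each $b$ in (2.2). If $\mu>0$ and $3/8<\delta<1/2$, one can take $b>6/5$. In the scheduled variant, $N^{-b}$ can be replaced by $N^{-2}$ for all $\mu\ge0$ and $0<\delta<1/2$.*

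*Proof.* We show that each stage satisfies

$$l-j\le C(\sqrt{QS}+\omega^{1/6}Q^{5/6}).\tag{2.16}$$

Removing initial indices from a stage does not increase $S$. We may therefore assume that $j\ge C_1\sqrt Q\ge i_0$, with $C_1$ chosen below. Take $j'$ and $P=CR/\varepsilon$ from Lemma 2.4.

Let $F$ be the number of fallback steps with $j'\le k<l$. Lemma 2.7 and (2.10) give

$$F\le C\varepsilon\sqrt{MP^3}\le C\sqrt{\omega Q}.\tag{2.17}$$

Since also $F\le CQ$, we have $F=F^{2/3}F^{1/3}\le C\omega^{1/3}Q^{2/3}$.

Consider the restarts $i'\in(j',l]$. Discard the first, the scheduled one if there is one, and those for which a fallback step has occurred since the previous restart. At most $F+2$ are discarded. At each remaining restart the test in (1.6) fails and Lemma 2.8 applies. By (2.1),

$$\nu\varepsilon^2/R^2\le\nu\|g_{i'}\|^2<CLD\big(MP^3D^2+i^{-2}\big).$$

We have $LDi^{-2}\le C\varepsilon^2/(C_1^2R^2)$, so this term can be absorbed if $C_1$ is large. It follows that $LMR^5D^3\ge\varepsilon^5/C$. By (2.10), the number of these restarts is at most

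$$C\varepsilon(LMR^5/\varepsilon^5)^{1/3}=C\omega^{1/3}Q^{2/3}.$$

Each restart or fallback step contributes at most 1 to $W'$. The other indices contribute at most $\mu\sum_k k^{-3}$ in total. Hence $W'\le C(1+\omega^{1/3}Q^{2/3})$, and (2.11) gives (2.16). Apply Lemma 2.5 with $B=\omega^{1/6}$ and $\theta=6/5$. □

The damping term of Yang and Cao enters through (2.7). It removes $\sigma$ from (2.2), which is what allows $b>6/5$ without scheduled restarts.

## 3. Generalization of the Method and Convergence

Powell's test can fail because $g_k$ is unusually small, although little orthogonality has been lost. The results from Lemma 2.2 through Lemma 2.8 use the test only to obtain (2.5). They therefore hold for every test that guarantees (2.5), and we can choose a more tolerant one.

**Algorithm 3.1.**

*Steps 1–3* are those of Algorithm 2.1, without the parameter $\nu$.

*Step 4.* Set $\beta_{k+1}=0$ if

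$$g_{k+1}^Tg_k>L_k\,s_k^Ty_k.\tag{3.1}$$

Otherwise use the first expression in (1.6). Form $d_{k+1}$, increase $k$ by one, and return to Step 2.

The number $L_k$ is a running maximum of observed quantities, so no problem constant is needed.

**Theorem 3.2.** *Suppose that H 2.1 and H 2.2 hold. Algorithm 3.1 with Rule A satisfies*

$$\Delta_N\le CLR^2\big(\omega^{1/3}N^{-4/3}+N^{-b}\big)\tag{3.2}$$

*for each $b$ in (2.2). If $\mu>0$ and $2/5<\delta<1/2$, one can take $b>4/3$. In the scheduled variant, $N^{-b}$ can be replaced by $N^{-2}$ for all $\mu\ge0$ and $0<\delta<1/2$.*

*Proof.* If (3.1) does not hold, then

$$\|g_{k+1}\|^2+\|g_k\|^2=\|y_k\|^2+2g_{k+1}^Tg_k\le3L_ks_k^Ty_k.$$

Thus (2.5) holds, and the lemmas of Section 2 apply.

Follow the proof of Theorem 2.9. At a restart that is not discarded, (3.1), (2.4) and (2.13) give

$$1-\sigma<C(MP^3D^2+i^{-2}).$$

For large $C_1$, this implies $MP^3D^2\ge1/C$. By (2.10), there are at most $C\sqrt{\omega Q}$ such restarts. With (2.17), we obtain $W'\le C(1+\sqrt{\omega Q})$. Hence

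$$l-j\le C(\sqrt{QS}+\omega^{1/4}Q^{3/4}).$$

Apply Lemma 2.5 with $B=\omega^{1/4}$ and $\theta=4/3$. □

## 4. Worst-Case Results

This section concerns Algorithm 2.1 without scheduled restarts. Constants depend only on $\nu$ and $\delta$, unless they come from Section 2.

**Theorem 4.1.** *Let $\mu\ge0$, $0<\nu<1$ and $0<\delta<1/2$. There are $m_0$ and $C$ with the following property. For all integers $N\ge m\ge m_0$ and all $L,R>0$, there are $f\in C^\infty(\mathbb R^{m+5})$ and $x_1$ satisfying H 2.1 such that exact line searches satisfy (1.4) up to $x_N$, and Algorithm 2.1 with these steps has*

$$W_N=\Big\lceil\frac N{m+4}\Big\rceil,\qquad\Delta_N\ge\frac{LR^2}{CmN}.\tag{4.1}$$

*If $N\ge m^2$, then H 2.2 holds with $\omega\le CN/m^5$.*

*Proof.* Put $h=m^{-2}$, $q=m+4$ and $\Lambda=4/(1-\nu)$, and let $m$ be large. We construct a cycle of $q$ steps that repeats up to reflection and translation.

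*Step 1: the spectrum.* Let $0=\lambda_0<\dots<\lambda_{q-1}=1<\lambda_q=\Lambda$ consist of $0$, $\Lambda$, and the numbers

$$ht^2,\qquad t\in\{\tfrac12,\tfrac32,\tfrac52\}\cup\{1,\dots,m\}.$$

Set $u_0=1$ and $u_i=\prod_{j\ne0,i}|1-\lambda_i/\lambda_j|^{-1}$ for $i\ge1$. The numbers $(-1)^iu_i$ are proportional to the divided difference weights at these nodes. Therefore

$$\sum_{i=0}^q(-1)^iu_i\lambda_i^k=0,\qquad0\le k<q.\tag{4.2}$$

For an integer $t\in[1,m]$,

$$\prod_{1\le j\le m,\ j\ne t}|1-t^2/j^2|^{-1}=\frac{2(m!)^2}{(m-t)!\,(m+t)!}\le2.$$

The three half-integer nodes contribute a further factor $O(t^{-6})$, and $\Lambda$ contributes at most 2. So the weight at $ht^2$ is $O(t^{-6})$. The weights at the half-integer nodes are $O(1)$ by Euler's product for the sine. Also $u_q=O(h^3)$, because all its factors are at most 1 and three of them are $O(h)$.

Put $U_k=\sum_iu_i\lambda_i^k$. Equation (4.2) with $k=0$ gives $\sum_{i\ge1}u_i\ge1$. Hence

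$$2\le U_0=O(1),\qquad h/4\le U_1=O(h),\qquad U_2=O(h^2).\tag{4.3}$$

By the intermediate value theorem, some $\zeta\in(1,\Lambda)$ satisfies

$$\sum_i\frac{u_i\lambda_i}{\zeta-\lambda_i}=0.\tag{4.4}$$

Then $u_q\Lambda/(\Lambda-\zeta)\ge(U_1-u_q\Lambda)/\Lambda$, so $\zeta=\Lambda-O(h^2)>2$. Define

$$\phi_i=\frac{1-\lambda_i/\zeta}{1-\lambda_i/2}.$$

These numbers satisfy $0<\phi_i\le2$ and $|\phi_i-1|\le\lambda_i$.

Let $A=\operatorname{diag}(\lambda_i)$ and $J=\operatorname{diag}((-1)^i)$. Define vectors by

$$a_i=\sqrt{u_i\phi_i},\qquad a'=Ja,\qquad z_i=(-1)^i\sqrt{u_i/\phi_i}.$$

Each has zeroth component 1, and

$$(I-A/2)a'=(I-A/\zeta)z,\qquad\|a\|^2=U_0+O(h),\qquad\|Aa\|=\|Aa'\|=O(h).\tag{4.5}$$

We also have

$$\frac1{\phi_i}=1-\Big(\frac\zeta2-1\Big)\frac{\lambda_i}{\zeta-\lambda_i}=\frac\zeta2\Big(1-\frac{\zeta-2}{\zeta-\lambda_i}\Big).$$

The definitions and (4.4) therefore give

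$$\|z\|^2=z^Ta'=U_0,\qquad z^TAa'=U_1,\qquad z^TAz=\zeta U_1/2.\tag{4.6}$$

*Step 2: a run of linear conjugate gradients.* Let $e_0$ be the zeroth coordinate vector, and put

$$f_0(x)=e_0^Tx+\tfrac12x^TAx.$$

Choose $\tilde x_1\perp e_0$ with $\nabla f_0(\tilde x_1)=a$. The space $\mathcal K=\operatorname{span}\{a,Aa,\dots,A^{q-1}a\}$ has dimension $q$, and (4.2) shows that $\mathcal K=z^\perp$. Since $e_0\notin\mathcal K$, the matrix $A$ is positive definite on $\mathcal K$.

Linear conjugate gradients [18] therefore makes $q$ steps from $\tilde x_1$, with mutually orthogonal gradients and conjugate directions. Mark its quantities with tildes. Every gradient has zeroth component 1, so $\tilde g_{q+1}=z$. Expanding $e_0$ in the orthogonal basis of gradients gives

$$\tilde p_q=\sum_{k\le q}\frac{\tilde g_k}{\|\tilde g_k\|^2}=e_0-\frac z{U_0}.$$

Consequently,

$$\tilde\tau_q=\frac{U_0^2}{z^TAz},\qquad\tilde g_q=z-\frac{U_0Az}{z^TAz}.$$

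By (4.6),

$$\tilde p_q^Ta'=0,\qquad\tilde g_q^Ta'=U_0(1-2/\zeta)=U_0(1+\nu)/2+O(h^2).\tag{4.7}$$

Both $\tilde\tau_q$ and $\tilde\tau_1=\|a\|^4/(a^TAa)$ are at least $1/(Ch)$.

The pseudoinverse $A^+$ has norm $4m^2$. By conjugacy,

$$(\tilde x_k-\tilde x_1)^TA(\tilde x_k-\tilde x_1)=\sum_{i<k}\tilde\tau_i\le(z-a)^TA^+(z-a)=O(m^2).$$

Also $\tilde x_1^TA\tilde x_1=a^TA^+a=O(m^2)$. Thus, for $k\le q+1$,

$$\tilde x_k^TA\tilde x_k=O(m^2),\qquad\|\tilde g_k\|=O(m),\qquad f_0(\tilde x_1)-f_0(\tilde x_k)=O(m^2).\tag{4.8}$$

For $k<q$, the gradient $\tilde g_k$ is orthogonal to both $z$ and $Az$. Hence (4.5) gives

$$\tilde g_k^Ta'=\tfrac12\tilde g_k^TAa'=O(1/m),\qquad k<q.\tag{4.9}$$

*Step 3: closing the cycle.* Move the two end points along their search lines:

$$x_1=\tilde x_1-a/2,\qquad x_k=\tilde x_k\quad(2\le k\le q),\qquad x_{q+1}=\tilde x_{q+1}+(U_0/\zeta)\tilde p_q.$$

Then $\nabla f_0(x_1)=(I-A/2)a$ and, by (4.5), $\nabla f_0(x_{q+1})=(I-A/2)a'$. It follows that $x_{q+1}=Jx_1-\ell e_0$ for some $\ell$. Extend the sequence by $x_{k+q}=Jx_k-\ell e_0$.

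Fix a smooth convex function $\psi$ that vanishes on $(-\infty,(3+\nu)/4]$ and has slope $1/2$ on $[(7+\nu)/8,\infty)$. Define

$$f_1(x)=f_0(x)+U_0\,\psi\Big(\frac{\nabla f_0(x)^Ta}{U_0}\Big)+U_0\,\psi\Big(\frac{\nabla f_0(x)^Ta'}{U_0}\Big).$$

This function is convex, and $f_1(Jx-\ell e_0)=f_1(x)-\ell$.

The first argument of $\psi$ is $1+O(h)$ at $x_1$ and is zero at $x_2,\dots,x_q$. By (4.5), (4.7) and (4.9), the second is below $(3+\nu)/4$ at $x_1,\dots,x_q$. Using the symmetry for $x_{q+1}$, we obtain

$$\nabla f_1(x_k)=\tilde g_k\quad(1\le k\le q),\qquad\nabla f_1(x_{q+1})=a'.$$

Every step is an exact line minimization; for step $q$ this follows from (4.7). The minimizers are unique because $\tilde p_k^TA\tilde p_k>0$. The test in (1.6) passes at $k=2,\dots,q$ by orthogonality, and there $\beta_k=\beta_k^{\rm FR}$. It fails at $k=q+1$, because

$$\frac{\tilde g_q^Ta'}{\|a'\|^2}=\frac{1+\nu}2+O(h)>\nu.$$

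The decrease in $f_1$ is $\tau_k/2$ at the inner steps. At steps $1$ and $q$ it is $\tau_k/2+O(1)$, where $\tau_k=\tilde\tau_k-O(1)\ge1/(Ch)$. Thus (1.4) holds for large $m$.

By symmetry, the whole sequence is a run of Algorithm 2.1 on $f_1$, with restarts at $1,q+1,2q+1,\dots$. By (4.8), $\ell=O(m^2)$.

*Step 4: a bounded level set.* For $k\le N$, both $f_1(x_k)$ and $e_0^Tx_k$ are at least $-CmN$. Choose $T=C_2mN$, with $C_2\ge1$, so that both are at least $-T/2$. Put

$$f(x)=f_1(x)+4T\psi(-e_0^Tx/T).$$

The added convex term vanishes near $x_1,\dots,x_N$, so these remain the iterates. Since $U_0\ge2$, we have $f(-\frac34Te_0)=-\frac34T$. Therefore $\Delta_N\ge T/4$.

Moreover,

$$f(x)\ge|e_0^Tx|-2T+\tfrac12x^TAx,\qquad f(x_1)=O(m^2).$$

Since $T\ge m^2$ and $\lambda_1=h/4$, the level set has radius $O(T)$. By (4.5), the second derivative of $f$ is $O(1)$ and the third is $O(h^3+T^{-2})$.

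Thus H 2.1 holds with $L=C$ and $R=CT$, which proves (4.1) for these values. If $N\ge m^2$, then $M=O(m^{-6})$ and $\omega=O(N/m^5)$. Rescaling $f$ and $x$ gives any prescribed $L$ and $R$. It preserves the run, $\omega$, and $\Delta_N/(LR^2)$. □

In particular, the term $W_N/N^2$ in Theorem 2.6 cannot be improved. Taking $m=m_0$ shows that H 2.1 alone gives no uniform rate better than $1/N$.

**Corollary 4.2.** *Let $\mu>0$, $0<\nu<1$, $3/8<\delta<1/2$ and $L,M,R>0$. Take the supremum of $\Delta_N$ over all dimensions, all problems satisfying H 2.1 and H 2.2, and all runs of Algorithm 2.1 with Rule A. For all sufficiently large $N$, this supremum lies between two positive multiples of (1.7). The multiples depend only on $\mu,\nu,\delta,\sigma$.*

*Proof.* Theorem 2.9 gives the upper bound. For the lower bound, take $m=\lceil(CN/\omega)^{1/5}\rceil$ in Theorem 4.1. For large $N$, we have $m\ge m_0$ and $m^2\le N$. □

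Table 1 compares the rates for fixed $L,M,R$. The conjugate gradient entries use Rule A, $\mu>0$ and $2/5<\delta<1/2$.

**Table 1:** Worst-case error after $N$ iterations, over all dimensions.

| Method | H 2.1 | H 2.1 and H 2.2 |
|---|---|---|
| Steepest descent, exact line search | $\Theta(N^{-1})$ | $\Theta(N^{-1})$ |
| Algorithm 2.1, $0<\nu<1$ | $\Theta(N^{-1})$ | $\Theta(N^{-6/5})$ |
| Algorithm 3.1 | $O(N^{-1})$ | $O(N^{-4/3})$ |
| Nesterov's method [7] | $\Theta(N^{-2})$ | $\Theta(N^{-2})$ |

The lower bound for steepest descent is classical. On $\frac12(x^2/N+y^2)$, starting from $(1,1/N)$, each step multiplies the error by $((N-1)/(N+1))^2$.

All bounds count iterations rather than function evaluations. The upper bounds do not cover the threshold $\nu=1$ used in [1]. We have not determined whether the exponent $4/3$ is sharp, or whether the lower restrictions on $\delta$ are necessary without scheduled restarts.
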